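\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Test}{\mathrm{Test}}
\DeclareMathOperator{\clip}{clip}

\title{Trading Memory for Samples in Adaptive Data Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many samples are needed to answer $k$ adaptive statistical queries to accuracy $\alpha$ when the mechanism may carry only $s$ bits from one query to the next, in addition to its sample. The answer is
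\[
\tilde\Theta\left(\frac{1}{\alpha^2}+\frac{\sqrt k}{\alpha}+\frac{1}{\alpha^2}\sqrt{\frac{k}{s+1}}\right).
\]
Thus the classical rate $\sqrt k/\alpha^2$ of noise addition and subsampling is optimal among all stateless mechanisms. To reach the recently discovered optimal rate $\sqrt k/\alpha+1/\alpha^2$, about $\min\{k,1/\alpha^2\}$ bits are necessary and sufficient. The lower bound is unconditional and does not assume that the mechanism is private, efficient, or accurate on its sample. The matching mechanism takes $\tilde O(1/\alpha^2)$ amortized time per query, which is also optimal.
\end{abstract}

\noindent\textbf{Keywords:} Adaptive data analysis, memory--sample trade-offs, differential privacy, sublinear-time algorithms

\section{Introduction}

A dataset is rarely used once. Analysts return to it with questions suggested by earlier answers, and these questions can come to fit the sample rather than the population. The theory of adaptive data analysis~\citep{dwork2015,hardt2014} asks how much data is needed to prevent this.

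For a decade the best known bound for $k$ statistical queries and accuracy $\alpha$ was $\tilde O(\sqrt k/\alpha^2)$ samples~\citep{bassily2016}. It is achieved by very simple mechanisms, which add noise to an empirical mean, average over a small subsample, or do both~\citep{fish2020,blanc2023}. These mechanisms treat every query in isolation and remember nothing. The best lower bound was $\Omega(\sqrt k/\alpha+1/\alpha^2)$~\citep{steinke2015}. Recently \citet{gribelyuk2026} showed that the lower bound is the truth. Their mechanism is of a different kind: it learns how the analyst is overfitting, and reweights the sample to compensate.

Could a better choice of noise, or of sampling scheme, have achieved the same thing? In this paper we show that it could not. Every improvement on the classical rate must be paid for with memory, and we determine the price. On the other hand, no point on this trade-off requires giving up the speed of subsampling.

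\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
 & \multicolumn{2}{c}{previous work} & \\
\cmidrule{2-3}
bits of memory & lower bound & upper bound & this work\\
\midrule
none & $\Omega(\sqrt k/\alpha)$ & $\tilde O(\sqrt k/\alpha^2)$ & $\Omega(\sqrt k/\alpha^2)$\\[2pt]
$1\le s\le 1/\alpha^2$ & $\Omega(\sqrt k/\alpha)$ & $\tilde O(\sqrt k/\alpha^2)$ & $\tilde\Theta\big(\sqrt{k/s}/\alpha^2\big)$\\[2pt]
unrestricted & $\Omega(\sqrt k/\alpha)$ & $\tilde O(\sqrt k/\alpha)$ & $\tilde O(1/\alpha^2)$ bits suffice\\
\bottomrule
\end{tabular}
\caption{Samples needed for $k\gg 1/\alpha^2$ adaptive statistical queries at accuracy $\alpha$. All of our upper bounds hold with total running time $\tilde O(k/\alpha^2)$.}
\label{table:results}
\end{table}

\subsection{Motivation and Results}

A mechanism holds $n$ independent samples from an unknown distribution $D$. It must estimate the means under $D$ of $k$ adaptively chosen functions with values in $[0,1]$. We let it read the whole sample and a secret random tape at all times, and use unlimited time and scratch space on each query. The only restriction is that at most $s$ bits of what it writes survive until the next query.

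Let $n^*(k,\alpha,s)$ be the least $n$ such that, on every finite universe, some such mechanism answers all $k$ queries to within $\alpha$ with probability at least $0.95$. Our main result, summarized in Table~\ref{table:results}, is the following.\footnote{Throughout, $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $k$, $1/\alpha$ and the inverse failure probability.}

\begin{theorem}\label{thm:main}
For all $k\ge1$, $s\ge0$ and $0<\alpha\le 1/250$,
\[
n^*(k,\alpha,s)=\tilde\Theta\left(\frac{1}{\alpha^2}+\frac{\sqrt k}{\alpha}+\frac{1}{\alpha^2}\sqrt{\frac{k}{s+1}}\right).
\]
The upper bound is attained with total running time $\tilde O(k/\alpha^2)$.
\end{theorem}

In words, $s$ bits of memory make a block of $s$ adaptive queries as cheap as a single query, until $s$ reaches $1/\alpha^2$. Beyond that point more memory does not help.

We prove the upper bound in Section~\ref{sec:upper}. The mechanism answers each query from a subsample. It cancels the bias caused by overfitting with a small signed correction, supported on about $s$ tracked sample points. After about $s$ queries it discards these points and everything it has learned, and starts again. The running time matches the $\Omega(k/\alpha^2)$ bound that \citet{fish2020} proved for non-adaptive queries.

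The lower bound, in Section~\ref{sec:lower}, is our main technical contribution. It gives $n=\Omega(\sqrt{k/s}/\alpha^2)$ with no logarithmic loss. The familiar way to get a factor $1/\alpha^2$ is to ask many random queries and combine them into one that overfits. This fails even against stateless mechanisms, which may notice that a query is unusual and answer it from a holdout set. Our analyst instead mixes a random amount of its current overfitting vector into \emph{every} query. We track the relative entropy between this vector and Gaussian noise. Accuracy forces this quantity up, and bounded memory limits how quickly it can rise.

Finally, in Section~\ref{sec:curators} we apply both bounds to curators who share a dataset but do not communicate.

\subsection{Previous Work}

The rate $\tilde O(\sqrt k/\alpha^2)$ was obtained through differential privacy by \citet{bassily2016}, improving on \citet{dwork2015}. \citet{fish2020} achieved it in $\tilde O(1/\alpha^2)$ time per query by adding noise to a subsample mean, and \citet{blanc2023} showed that subsampling alone is enough.

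\citet{hardt2014} and \citet{steinke2015} proved lower bounds using fingerprinting codes, which \citet{bun2014} had applied to privacy. On a large enough universe, these bounds and the cost of a single query show that every mechanism needs $\Omega(\sqrt k/\alpha+1/\alpha^2)$ samples. \citet{ullman2018} proved an $\Omega(\sqrt k/\alpha^2)$ bound for mechanisms that guarantee post hoc generalization, and \citet{lyu2024} proved a bound for finite universes under the related requirement of accuracy on the sample. We need neither requirement. From this literature we borrow the one-time pads that hide a query outside the sample, and the integration by parts behind the fingerprinting lemma. Summing random queries with signs read off from the answers is also a standard attack; see for example \citet{blum2015}.

The closest work to our upper bound is that of \citet{gribelyuk2026}. We use three of their ideas: reference weights obtained from posterior distributions, a hierarchy of samples with geometrically increasing privacy parameters, and coupled updates between adjacent levels. Their mechanism maintains weights on entire blocks of the sample throughout the interaction. What we add is that the correction can be placed on a few points, separately from the estimate that it corrects, and that it can be forgotten and relearned at no asymptotic cost.

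\citet{dwork2012} separated stateful from stateless mechanisms for the goal of differential privacy. \citet{kaplan2021} and \citet{dinur2023} proved lower bounds on the total space used for adaptive data analysis, including the space that stores the data. In our model the data is stored for free. \citet{cohen2026} study a different resource, the randomness of the mechanism.

\section{Model and Preliminaries}\label{sec:prelim}

A mechanism $\M$ receives a sample $S\sim D^n$, where $D$ is a distribution on a finite universe $\X$. In round $t=1,\dots,k$, an analyst $\A$ sends a query $q_t$ and receives an answer $a_t$. The analyst may know $D$, and may choose $q_t$ based on the earlier answers.

\subsection{Statistical Queries}

A statistical query is a function $q:\X\to[0,1]$. For any function $f$ on $\X$ we write $f(S)$ for its average over $S$ and $f(D)$ for its mean under $D$. When discussing running time, we charge one step for evaluating a query at a point.

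\begin{definition}
$\M$ is $(\alpha,\beta)$\emph{-accurate} for $k$ queries if, for every $D$ and every $\A$, with probability at least $1-\beta$ we have $|a_t-q_t(D)|\le\alpha$ for all $t\le k$.
\end{definition}

\subsection{Mechanisms with Bounded Memory}

\begin{definition}
$\M$ \emph{uses $s$ bits of memory} if there are functions $\M_1,\M_2,\dots$ such that
\[
(a_t,\omega_t)=\M_t(S,\mathsf{tape},\omega_{t-1},q_t),\qquad \omega_t\in\{0,1\}^s .
\]
Here $\omega_0$ is fixed, and $\mathsf{tape}$ is an arbitrary random variable that is independent of $S$ and hidden from $\A$. If $s=0$, we call $\M$ \emph{stateless}.
\end{definition}

The definition is generous to the mechanism. Even a stateless mechanism knows the round number, so it can split its sample, keep secret holdout sets, or correlate its noise across rounds.

\subsection{Differential Privacy and Relative Entropy}

\begin{definition}[\citealp{dwork2006}]
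A randomized map $S\mapsto V(S)$ is $(\epsilon,\delta)$\emph{-private} if $\Pr[V(S)\in A]\le e^\epsilon\,\Pr[V(S')\in A]+\delta$ for every event $A$ and all $S,S'$ that differ in one entry.
\end{definition}

For a random vector $U$, let $\K(U)$ be the relative entropy, in nats, of its law with respect to the standard Gaussian law of the same dimension. Let $\K(U\mid V)$ be the same quantity for the conditional law of $U$, averaged over $V$. The standard facts that we use about these notions are collected in Appendix~\ref{app:review}.

\section{Answering Statistical Queries with Little Memory}\label{sec:upper}

Our mechanism handles the queries in $B=\lceil k/m\rceil$ blocks of length $m$, where $1\le m\le\min\{k,1/\alpha^2\}$. Let $\Lambda$ be the smallest power of two above $C\ln(2k/\alpha\beta)$, for a large absolute constant $C$. Let $\tau$ be the largest power of two that is at most $\alpha/\Lambda$. Set
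\[
L=\lceil\log_4 m\rceil,\qquad \epsilon_j=2^j\tau,\qquad r=\Lambda^34^L,\qquad \ell=\Lambda/\tau^2,\qquad n_0=\big\lceil\Lambda^3\sqrt B/\tau^2\big\rceil .
\]

The sample is split once into pools $S_0,\dots,S_L$ and $S_*$, each of size $n_0$. During a block, the mechanism tracks $r$ points $x_1,\dots,x_r$ of $S_*$. For each level $j\in\{0,\dots,L\}$ it keeps a weight vector $w_j\in[-4\epsilon_j,4\epsilon_j]^r$. We identify a query with the vector of its values on the tracked points, and in this section and Appendix~\ref{app:upper} we use the normalized inner product $\langle w,q\rangle=\frac1r\sum_i w_iq(x_i)$. The estimate at level $j$ is
\[
\mu_j=q(S_j)-\langle w_j,q\rangle .
\]
The mechanism never computes $q(S_j)$. It uses $\hat\mu_j$, in which $q(S_j)$ is replaced by the mean of $q$ over $\ell$ points drawn from $S_j$ with replacement, afresh at every use. All of its decisions are made by a noisy comparison $\Test(\Delta)$, which returns $1$ with probability $(1+e^{-\Lambda\Delta/\tau})^{-1}$ and $0$ otherwise.

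\begin{algorithm}[t]
\caption{One block of the low-memory mechanism}\label{alg:mechanism}
\begin{algorithmic}
\STATE Draw $x_1,\dots,x_r$ from $S_*$ without replacement, and set $w_0=\dots=w_L=0$.
\FOR{each query $q$ of the block}
\STATE Round the values of $q$ down to multiples of $\tau$.
\REPEAT
\STATE For $j=1,\dots,L$ and $\sigma=\pm1$, run $\Test\big(\sigma(\hat\mu_j-\hat\mu_{j-1})-6\tau\big)$, stopping at the first $1$.
\IF{the test for $(j,\sigma)$ returned $1$}
\STATE Make a \emph{level-$j$ correction}: $w_j:=w_j+\sigma\tau q$ and $w_{j-1}:=w_{j-1}-\sigma\tau q/4$.
\STATE Clip the entries of both vectors to their allowed intervals.
\STATE If the block has now had $\Lambda4^j$ level-$j$ corrections, abandon it: run no more tests, and answer $0$ to its remaining queries.
\ENDIF
\UNTIL{all $2L$ tests of a pass return $0$}
\STATE Starting from $[0,1]$, halve an interval $\log_2(1/\tau)$ times, keeping the upper half exactly when $\Test(\hat\mu_L-\text{midpoint})=1$.
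\STATE Answer with the left endpoint of the interval.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\alpha,\beta\in(0,1)$ and $1\le m\le\min\{k,1/\alpha^2\}$. The mechanism that runs Algorithm~\ref{alg:mechanism} on each block has the following properties.
\begin{enumerate}
\item It uses $O(\Lambda^5m)$ bits of memory, and carries nothing from one block to the next.
\item It takes $\tilde O(m/\alpha^2)$ time per block.
\item It is $(\alpha,\beta)$-accurate for $k$ queries with $n=(L+2)n_0=\tilde O\big(\sqrt{k/m}/\alpha^2\big)$ samples.
\end{enumerate}
\end{theorem}

For part 1, the state consists of $r\le4\Lambda^3m$ indices, $(L+1)r$ weights, and $L$ counters. Every weight is a multiple of $\tau^2/4$, so each of these numbers takes $O(\Lambda)$ bits. For part 2, the limits on corrections allow only $O(\Lambda^2m)$ tests in a block, and each test evaluates the query at $O(\ell+r)=O(\Lambda^3/\alpha^2)$ points.

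To prove part 3, we may assume that the analyst is deterministic. Let $\Pi$ be the sequence of all test results. It determines all answers and queries. Low levels are corrected rarely, so their pools are better protected than those of high levels.

\begin{lemma}\label{lem:privacy}
Let $\delta=e^{-\Lambda}$.
\begin{enumerate}
\item For each $j$, the map $S_j\mapsto\Pi$ is $(\epsilon_j,\delta)$-private.
\item Fix a block and the positions in $S_*$ of its tracked points. Then the map $(x_1,\dots,x_r)\mapsto(\Pi,S_0,\dots,S_L)$ is $(\frac12,(B+2)\delta)$-private.
\end{enumerate}
\end{lemma}

The analyst can therefore bias $q(S_L)$ by roughly $\epsilon_L\approx\tau\sqrt m$, which may be far more than $\alpha$. However, for all the queries at once, this bias is close to $(hq)(D)$ for a single function $h$ of magnitude $O(\epsilon_L)$. Since $h$ is small, about $\epsilon_L^2/\tau^2\approx m$ points suffice to estimate $(hq)(D)$ to within $\tau$. This is why so little memory is enough.

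\begin{lemma}\label{lem:reference}
With probability at least $1-\beta/2$, for every block and level there is a vector $w_j^*\in[-4\epsilon_j,4\epsilon_j]^r$ such that every rounded query $q$ of the block satisfies
\[
\big|q(S_j)-\langle w_j^*,q\rangle-q(D)\big|\le\tau .
\]
\end{lemma}

The mechanism does not know these vectors, but each correction moves its weights towards them, so no block is abandoned. When a pass ends without a correction, adjacent levels nearly agree, and level $L$ inherits the accuracy of level $0$. The proofs are in Appendices~\ref{app:upper} and~\ref{app:transfer}.

\section{Attacking Mechanisms with Little Memory}\label{sec:lower}

We now show that no mechanism makes substantially better use of its memory.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds. Let $1\le s\le k$ and $0<\alpha\le1/250$. There is a universe $\X$ with $\log_2|\X|=k+O(\log(k/\alpha))$ on which every $(\alpha,\frac12)$-accurate mechanism for $k$ queries that uses $s$ bits of memory needs
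\[
n\ \ge\ \frac{c}{\alpha^2}\sqrt{\frac ks}
\]
samples. This holds even if all queries take values in $\{0,1\}$.
\end{theorem}

We may assume $n\le\sqrt k/\alpha^2$. Let $N=\lceil 2\sqrt k/\alpha^3+2\ln(40k)/\alpha^2\rceil$ and $\X=[N]\times\{0,1\}^k$. Draw independent uniform pads $\pi_1,\dots,\pi_N\in\{0,1\}^k$, and let $D$ be uniform on the points $(i,\pi_i)$. To \emph{ask for} a vector $v_t\in\{0,1\}^N$ in round $t$, the analyst sends the query
\[
q_t(i,\pi)=z_{t,i}\oplus\pi(t),\qquad\text{where } z_{t,i}=v_{t,i}\oplus\pi_i(t).
\]
Then $q_t(D)$ is the average of the entries of $v_t$.

The analyst (Algorithm~\ref{alg:attack}) works in $R=\lfloor\sqrt{k/s}\rfloor$ epochs of $T=Rs$ rounds each, so it asks at most $k$ queries. Let $\eta=1/\sqrt R$, and note that $\eta^2T=s$. Let $\Phi$ be the standard normal distribution function, and let $\clip$ denote truncation to $[-1,1]$. The analyst scores an answer $a$ using
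\[
f(a,\theta)=(1-\theta^2)\,\clip\left(\frac{a-\Phi(\theta)}{3\alpha}\right).
\]

\begin{algorithm}[t]
\caption{The analyst}\label{alg:attack}
\begin{algorithmic}
\STATE Draw a standard Gaussian vector $X\in\R^N$.
\FOR{each of $R$ epochs}
\STATE Draw a standard Gaussian vector $W$. Set $Y:=(X+W)/\sqrt2$ and $Z:=(X-W)/\sqrt2$.
\FOR{each of the $T$ rounds $t$ of the epoch}
\STATE Draw $\theta_t$ uniformly from $[-1,1]$, $\lambda_t$ uniformly from $[0,\frac{1}{4\sqrt s}]$, and a standard Gaussian $g_t$.
\STATE Set $\kappa_t:=\sqrt{1-2\lambda_t^2}$ and $u_t:=\lambda_t(X+W)+\kappa_tg_t$.
\STATE Ask for the vector with $v_{t,i}=1$ if and only if $u_{t,i}+\theta_t>0$, and receive $a_t$.
\STATE Draw a sign $\sigma_t\in\{\pm1\}$ with mean $f(a_t,\theta_t)/(2\kappa_t)$.
\ENDFOR
\STATE Set $G:=T^{-1/2}\sum_t\sigma_tg_t$, summing over the rounds of the epoch.
\STATE Set $Z':=\sqrt{1-\eta^2}\,Z+\eta G$, and replace $X$ by $X':=(Y+Z')/\sqrt2$.
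\ENDFOR
\end{algorithmic}
\end{algorithm}

The pads let us restrict attention to the coordinates that appear in the sample.

\begin{lemma}\label{lem:reduction}
Suppose that $\M$ uses $s$ bits of memory and is $(\alpha,\frac12)$-accurate. Then there are a set $I\subseteq[N]$ with $|I|\le n$ and deterministic maps $M_t:\{0,1\}^s\times\R^I\to\R\times\{0,1\}^s$ with the following property. If Algorithm~\ref{alg:attack} is run in $\R^I$ with answers given by $(a_t,\omega_t)=M_t(\omega_{t-1},u_t+\theta_t\one)$, then with probability at least $0.45$ we have $|a_t-\Phi(\theta_t)|\le2\alpha$ for all $t$.
\end{lemma}

From now on we consider this experiment, so all vectors lie in $\R^I$, with the usual inner product. An accurate answer must respond to small shifts along the all-ones vector $\one$. As a result, the signed noise vectors drift in that direction.

\begin{lemma}\label{lem:drift}
In every round, $\E\langle\one,\sigma_tg_t\rangle\ge 1/(400\alpha)$.
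\end{lemma}

The next lemma says that the law of $X$ can move away from the Gaussian only slowly. It holds for every mechanism with $s$ bits of memory, accurate or not.

\begin{lemma}\label{lem:entropy}
In every epoch, $\K(X')\le\K(X)+11s$.
\end{lemma}

The mechanism influences $T=Rs$ signs in an epoch, so the trivial bound on the increase is of order $Rs$. Three features of the analyst save the factor $R$. First, the queries depend on $Y$ while the update is applied to $Z$. The entropy power inequality then reduces the problem to bounding the correlation of $\sigma_tg_t$ with $Z$. Second, $\lambda_t$ is random. This turns one part of the correlation into the average derivative of a bounded function. Third, $W$ is fresh. The other part of the correlation is then concentrated for each memory state, and choosing the best of $2^s$ states gains only $O(\sqrt s)$. The three lemmas are proved in Appendix~\ref{app:lower}.

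\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $\E W=0$, Lemma~\ref{lem:drift} shows that in every epoch
\[
\E\langle\one,X'\rangle=\frac{1+\sqrt{1-\eta^2}}{2}\,\E\langle\one,X\rangle+\frac{\eta}{\sqrt2}\,\E\langle\one,G\rangle,
\qquad
\frac{\eta}{\sqrt2}\,\E\langle\one,G\rangle\ge\frac{\sqrt s}{400\sqrt2\,\alpha}.
\]
The initial mean is zero. The first coefficient is at least $1-\frac1{2R}$, whose $R$th power is at least $\frac12$. So the final vector $X_{\rm fin}$ satisfies $\E\langle\one,X_{\rm fin}\rangle\ge R\sqrt s/(1200\alpha)$. By Lemma~\ref{lem:entropy}, Lemma~\ref{lem:info} and Cauchy--Schwarz,
\[
11Rs\ \ge\ \K(X_{\rm fin})\ \ge\ \frac12\|\E X_{\rm fin}\|^2\ \ge\ \frac{1}{2n}\cdot\frac{R^2s}{(1200\alpha)^2}.
\]
Hence $n=\Omega(R/\alpha^2)$, and $R\ge\frac12\sqrt{k/s}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first two terms of the lower bound hold for all mechanisms~\citep{steinke2015}. If $s<k$, the third follows from Theorem~\ref{thm:lower} with $s+1$ in place of $s$. Otherwise the third term is dominated by the first.

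For the upper bound, apply Theorem~\ref{thm:upper} with the largest $m\le\min\{k,1/\alpha^2\}$ whose state fits in $s$ bits. The choice $m=1$ is always available, since it gives a stateless mechanism. Thus $m=\Omega(\min\{(s+1)/\Lambda^5,\,k,\,1/\alpha^2\})$, which gives the stated bound.
\end{proof}

The universe in Theorem~\ref{thm:lower} is exponentially large, as in earlier unconditional bounds of order $\sqrt k$. For mechanisms that evaluate queries only at their sample points, the pads are unnecessary and $\X=[N]$ suffices. We leave open the trade-off for general mechanisms on small universes, as well as the exact logarithmic factors.

\section{An Application to Independent Curators}\label{sec:curators}

Memory is a natural constraint when a dataset is held by several parties. Suppose that $P$ curators have the same sample, and may agree on a strategy and on secret randomness in advance, but do not communicate afterwards. Each has unlimited memory. An analyst visits them in order and asks each up to $m$ adaptive queries.

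\begin{corollary}
For $\alpha\le1/250$ and $1\le m\le1/\alpha^2$, the number of samples needed to answer all the queries to within $\alpha$, with probability $0.95$, is $\tilde\Theta(\sqrt P/\alpha^2)$.
\end{corollary}

\begin{proof}
If the analyst asks each curator one query, the curators together form a stateless mechanism for $P$ queries, and Theorem~\ref{thm:lower} applies with $s=1$. Conversely, each curator can run one block of Algorithm~\ref{alg:mechanism}, with $k=Pm$.
\end{proof}

For example, $1/\alpha^2$ curators who answer one query each need $\Omega(1/\alpha^3)$ samples, whereas a single curator could answer the same queries with $\tilde O(1/\alpha^2)$.

\appendix

\section{Answering Statistical Queries}\label{app:upper}

We take $C$ large enough that $\Lambda\ge\max\{1024,\ 22(L+1),\ \log_2(1/\tau)\}$. Note also that $m\le4^L<4m$, that $\epsilon_L\le2/\Lambda$, and that $n_0\ge\Lambda^5m\sqrt B$.

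\subsection{Privacy}

We need a form of the sparse vector principle: only tests that return $1$ have to be paid for~\citep{hardt2010,cohen2023}. We include a short proof.

\begin{lemma}\label{lem:sparse}
Suppose that an algorithm outputs a bounded number of bits. Each bit is designated \emph{free} or \emph{charged} as a function of the earlier bits. Given the earlier bits, the law of a free bit does not depend on the input. For a charged bit, the probability of either value changes by a factor of at most $e^\zeta$ when one input entry changes. Suppose that at most $H$ charged bits ever equal $1$, where $H\ge\Lambda$. If $\epsilon=9\zeta\sqrt{H\Lambda}\le1$, then the algorithm is $(\epsilon,e^{-\Lambda})$-private.
\end{lemma}

\begin{proof}
Let $\lambda=\sqrt{\Lambda/H}/(8\zeta)=9\Lambda/(8\epsilon)$, so that $\lambda\ge1$ and $\lambda\zeta\le1/8$. Fix neighboring inputs and a history. Suppose that the next bit $b$ is charged, with laws $P,P'$ under the two inputs, and put $p=P(1)$ and $p'=P'(1)$. Since $|p-p'|\le(e^\zeta-1)\min\{p',1-p'\}$,
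\[
\E_{P'}\Big(\frac{P}{P'}-1\Big)^2=\frac{(p-p')^2}{p'(1-p')}\le2(e^\zeta-1)^2p'\le3\zeta^2p .
\]
Expanding $y^{\lambda+1}$ to second order around $y=1$ gives
\[
\E_P\Big(\frac P{P'}\Big)^{\lambda}=\E_{P'}\Big(\frac P{P'}\Big)^{\lambda+1}\le1+\lambda^2e^{\lambda\zeta}\cdot3\zeta^2p\le1+4\lambda^2\zeta^2p .
\]
Multiplying the term for $b=1$ by $e^{-8\lambda^2\zeta^2}$ lowers the left side by at least $pe^{-1/8}(1-e^{-8\lambda^2\zeta^2})\ge4\lambda^2\zeta^2p$. Hence $\E_P[(P/P')^\lambda e^{-8\lambda^2\zeta^2b}]\le1$.

Free bits do not contribute to the likelihood ratio. Multiplying over all bits, the log-likelihood ratio $\mathcal L$ of the whole output satisfies $\E e^{\lambda\mathcal L}\le e^{8\lambda^2\zeta^2H}=e^{\Lambda/8}$ under the first input. Therefore $\Pr[\mathcal L>\epsilon]\le e^{\Lambda/8-9\Lambda/8}=e^{-\Lambda}$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:privacy}]
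The logarithm of the probability of either result of $\Test(\Delta)$ is $(\Lambda/\tau)$-Lipschitz in $\Delta$.

\emph{Part 1.} Fix the other pools and the tracked points of all blocks. The weights are then determined by the earlier test results, so tests that do not use $\hat\mu_j$ are free. In a test that does use it, changing one of the $\ell$ drawn points changes the probability of a result by a factor of at most $e^{\Lambda/(\tau\ell)}=e^\tau$. Now change the source of a single draw from $S_j$ to a neighboring pool. This alters one term in an average of $n_0$ terms, all of which lie within a factor $e^\tau$ of each other. So it changes the probability by a factor of at most $1+(e^\tau-1)/n_0\le e^{2\tau/n_0}$. Doing this for all $\ell$ draws shows that we may take $\zeta=2\Lambda/(\tau n_0)$.

In one block, the charged tests return $1$ at most $\Lambda4^j+\Lambda4^{j+1}$ times for corrections. If $j=L$, they do so at most $m\Lambda\le\Lambda4^L$ more times in the searches. Lemma~\ref{lem:sparse} with $H=6\Lambda4^jB$ gives the privacy parameter
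\[
9\zeta\sqrt{H\Lambda}\le\frac{45\Lambda^22^j\sqrt B}{\tau n_0}\le2^j\tau=\epsilon_j .
\]
Averaging over the fixed variables, which are independent of $S_j$, preserves the guarantee.

\emph{Part 2.} Fix $S_0,\dots,S_L$, and consider any one block, given the test results before it. For a given history within the block, changing $x_i$ affects only the $i$th entry of each weight vector. It therefore changes the argument of any test by at most $16\epsilon_L/r$. At most $3\Lambda4^L$ tests in the block return $1$. By Lemma~\ref{lem:sparse} with $\zeta=16\Lambda2^L/r$, the block is $(250/\Lambda,\delta)$-private, and hence $(\frac14,\delta)$-private, as a function of its tracked points.

In every block other than the fixed one, the positions of the tracked points are fresh and random. By Lemma~\ref{lem:amplify}, such a block is $(r/n_0,\delta)$-private as a function of $S_*$. We have $r/n_0\le1/(16\sqrt{2B\Lambda})$. By Lemma~\ref{lem:compose}, the blocks before the fixed one together have privacy parameter at most $\frac18$, and so do the blocks after it. Composing the three parts shows that $S_*\mapsto\Pi$ is $(\frac12,(B+2)\delta)$-private. The claim follows because $S_0,\dots,S_L$ and the remaining points of $S_*$ are independent of $x_1,\dots,x_r$.
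\end{proof}

\subsection{Accuracy}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, part 3]
There are $O(\Lambda^2k)$ tests in all. By Hoeffding's inequality and a union bound, the following hold with probability at least $1-\beta/2$: every $\hat\mu_j$ is within $\tau$ of $\mu_j$, every test with $\Delta\ge\tau$ returns $1$, and every test with $\Delta\le-\tau$ returns $0$. Assume this, together with the conclusion of Lemma~\ref{lem:reference}.

Fix a block. For the current query let $e_j=\langle w_j^*-w_j,q\rangle$, so that $|\mu_j-q(D)-e_j|\le\tau$. Define
\[
\Gamma=\sum_{j=0}^L4^{-j}\|w_j-w_j^*\|^2 .
\]
Initially $\Gamma\le16(L+1)\tau^2$. At a level-$j$ correction with sign $\sigma$ we have $\sigma(\hat\mu_j-\hat\mu_{j-1})\ge5\tau$. Hence $\sigma(\mu_j-\mu_{j-1})\ge3\tau$ and $\sigma(e_j-e_{j-1})\ge\tau$. Clipping does not increase the distance to a reference vector, and $\|q\|\le1$. So the correction changes $\Gamma$ by at most
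\[
4^{-j}\big(-2\sigma\tau e_j+\tau^2\big)+4^{-(j-1)}\Big(\frac{\sigma\tau e_{j-1}}2+\frac{\tau^2}{16}\Big)
=4^{-j}\Big(-2\tau\sigma(e_j-e_{j-1})+\frac54\tau^2\Big)\le-\frac34\,4^{-j}\tau^2 .
\]
Since $\Gamma\ge0$, there are fewer than $22(L+1)4^j\le\Lambda4^j$ level-$j$ corrections, and the block is not abandoned.

After a pass in which every test returns $0$, we have $|\mu_j-\mu_{j-1}|\le9\tau$ for all $j$. Also $|\mu_0-q(D)|\le\tau+8\epsilon_0=9\tau$. Thus $|\mu_L-q(D)|\le9(L+1)\tau$. The search ends with an interval of length $\tau$. Its left endpoint is $0$ or at most $\mu_L+2\tau$, and its right endpoint is $1$ or at least $\mu_L-2\tau$. As $q(D)\in[0,1]$, the answer is within $9(L+1)\tau+3\tau$ of $q(D)$. Rounding the query adds at most $\tau$, so the total error is at most $\Lambda\tau\le\alpha$.
\end{proof}

\section{A Transfer Theorem}\label{app:transfer}

The usual transfer theorem bounds the bias of a private sample. We need to describe that bias instead. Part 2 of the next lemma, and the method of proof, follow \citet{gribelyuk2026}.

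\begin{lemma}\label{lem:transfer}
Let $S=(y_1,\dots,y_n)\sim D^n$, and let $S\mapsto V$ be $(\epsilon,\delta)$-private with $\epsilon\le\frac12$. Suppose that $V$ determines a family of at most $K$ functions from $\X$ to $[-1,1]$. There are a function $h:\X\to[-2\epsilon,2\epsilon]$ and numbers $c_1,\dots,c_n\in[0,2]$, all determined by $(V,S)$, with the following property. For any $\nu>0$, except with probability $4Ke^{-n\nu^2/32}+4\delta/\nu$, every $f$ in the family satisfies
\begin{enumerate}
\item $|f(S)-f(D)-(hf)(D)|\le\nu$, and
\item $\big|\frac1n\sum_ic_if(y_i)-f(D)\big|\le\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $D$ has full support. Let $P_i$ be the conditional law of $y_i$ given $V$ and $y_1,\dots,y_{i-1}$. Let $A\subseteq\X$ be any set determined by these variables. Replacing $y_i$ by an independent copy in the input to $V$ shows that
\[
\E P_i(A)\le e^\epsilon\,\E D(A)+\delta\qquad\text{and}\qquad\E D(A)\le e^\epsilon\,\E P_i(A)+\delta .
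\]
Taking $A=\{P_i>e^\epsilon D\}$ and $A=\{D>e^\epsilon P_i\}$ respectively, we find that
\[
d_i=\sum_{x\in\X}\Big[\big(P_i(x)-e^\epsilon D(x)\big)_++\big(D(x)-e^\epsilon P_i(x)\big)_+\Big]
\]
has mean at most $2\delta$. By Markov's inequality, $\frac1n\sum_id_i\le\nu/2$ except with probability $4\delta/\nu$.

Let $\rho_i$ be the ratio $P_i/D$ truncated to $[e^{-\epsilon},e^\epsilon]$. Then $\|P_i-\rho_iD\|_1\le d_i$ and $\|P_i/\rho_i-D\|_1\le d_i$. Set $h=\frac1n\sum_i\rho_i-1$ and $c_i=1/\rho_i(y_i)$.

Given $V$, the family is fixed. For each $f$ in it, both $f(y_i)-f(P_i)$ and $c_if(y_i)-(f/\rho_i)(P_i)$ are martingale difference sequences whose terms range over intervals of length at most $4$. By the Azuma--Hoeffding inequality, all $2K$ averages are at most $\nu/2$ in absolute value, except with probability $4Ke^{-n\nu^2/32}$. Finally, $f(P_i)$ is within $d_i$ of $(\rho_if)(D)$, and $(f/\rho_i)(P_i)$ is within $d_i$ of $f(D)$. Both claims follow.
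\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reference}]
For each $j$, apply part 1 of Lemma~\ref{lem:transfer} to $S_j$, with $V=\Pi$, the family of rounded queries, and $\nu=\tau/2$. By part 1 of Lemma~\ref{lem:privacy}, we obtain a function $h_j$, determined by $(\Pi,S_j)$, such that $|h_j|\le2\epsilon_j$ and, for all queries $q$,
\[
|q(S_j)-q(D)-(h_jq)(D)|\le\tau/2 .
\]

Now fix a block and the positions of its tracked points, which are then distributed as $D^r$. The $(L+1)k$ functions $h_jq/(2\epsilon_j)$ are determined by $V=(\Pi,S_0,\dots,S_L)$. By part 2 of Lemma~\ref{lem:privacy}, we may apply part 2 of Lemma~\ref{lem:transfer} to them, with $\nu=2^{-L-2}$. Put $w^*_{j,i}=c_ih_j(x_i)$, which lies in $[-4\epsilon_j,4\epsilon_j]$. Then
\[
|\langle w_j^*,q\rangle-(h_jq)(D)|\le2\epsilon_j2^{-L-2}\le\tau/2 .
\]
The two displays give the required bound.

In each of these $L+1+B$ applications, the sample size times $\nu^2/32$ is at least $\Lambda^3/512\ge\Lambda$. So the total failure probability is at most $e^{-\Lambda}$ times a fixed polynomial in $k$, $1/\alpha$ and $\Lambda$. This is at most $\beta/2$ when $C$ is large enough.
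\end{proof}

\section{Lower Bound}\label{app:lower}

\subsection{Removing the Pads}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Generate the sample by drawing $n$ uniform indices from $[N]$, and let $I$ be the set of indices drawn. Suppose that all randomness other than the pads outside $I$ is fixed. Then the map from the pad bits $\pi_i(t)$ to the bits $z_{t,i}$, over $i\notin I$ and the rounds played, is a bijection, because $v_t$ is chosen before the $t$th bit of those pads is used. So these bits $z_{t,i}$ are uniform and independent of all the fixed randomness.

Let $\Omega$ consist of these bits, the sample, and the tape. It is independent of the analyst's coins. Given $\Omega$, the query $q_t$ is a function of the signs of $u_{t,i}+\theta_t$ for $i\in I$. Hence $\M$ acts through deterministic maps $M_t$ as in the statement, and the answers and signs $\sigma_t$ do not depend on the Gaussian coordinates outside $I$.

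Condition on $\Omega$ and on all of the analyst's coins except those coordinates. This fixes every $\sigma_t$, $\lambda_t$ and $\theta_t$. By induction over epochs, the restrictions of $X$ and of each $u_t$ to $[N]\setminus I$ are standard Gaussian vectors. So for each $t$, the bits $v_{t,i}$ with $i\notin I$ are independent with mean $\Phi(\theta_t)$. There are at least $2\ln(40k)/\alpha^2$ of them, and $|I|/N\le\alpha/2$. By Hoeffding's inequality, with probability at least $0.95$ we have $|q_t(D)-\Phi(\theta_t)|\le\alpha$ for all $t$.

Together with the accuracy of $\M$, this shows that $|a_t-\Phi(\theta_t)|\le2\alpha$ for all $t$ with probability at least $0.45$. Fix a value of $\Omega$ for which the conditional probability is at least as large.
\end{proof}

\subsection{Accuracy Forces Drift}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Condition on $X$, $W$, $\omega_{t-1}$ and $\lambda_t$. Then $a_t$ is a function of $y=u_t+\theta_t\one$. Given $\theta_t=\theta$, the vector $y$ has a Gaussian density $p_\theta$, and $\partial_\theta\ln p_\theta(y)=\langle\one,g_t\rangle/\kappa_t$. The function $f(a,\cdot)$ is Lipschitz and vanishes at $\pm1$. Integrating by parts in $\theta$ for each $y$, and then removing the conditioning,
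\[
\E\langle\one,\sigma_tg_t\rangle=\frac12\,\E\big[f(a_t,\theta_t)\,\partial_\theta\ln p_{\theta_t}(y)\big]=-\frac12\,\E\big[\partial_\theta f(a_t,\theta_t)\big].
\]
Since $\Phi'\ge0.24$ on $[-1,1]$, for every $a$ and almost every $\theta$,
\[
-\partial_\theta f(a,\theta)\ \ge\ \frac{0.08}{\alpha}\,(1-\theta^2)\,\mathbb I\big[|a-\Phi(\theta)|\le2\alpha\big]-2|\theta| .
\]
We have $\E[1-\theta_t^2]=2/3$ and $\E[2|\theta_t|]=1$, and the indicator vanishes with probability at most $0.55$. Therefore, for $\alpha\le1/250$,
\[
\E\langle\one,\sigma_tg_t\rangle\ge\frac12\left(\frac{0.08}{\alpha}\Big(\frac23-0.55\Big)-1\right)\ge\frac1{400\alpha}. \qedhere
\]
\end{proof}

\subsection{Bounded Memory Limits Relative Entropy}

We first show that the mechanism cannot align the signed noise with $Z$.

\begin{lemma}\label{lem:correlation}
In every round, $\E\langle X-W,\sigma_tg_t\rangle\le13\sqrt s$.
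\end{lemma}

\begin{proof}
For a memory state $\omega$ and $u\in\R^I$, let $F_\omega(u)\in[-1,1]$ be the average over $\theta$ of $f(a,\theta)$, where $a$ is the answer given by $M_t(\omega,u+\theta\one)$. For vectors $x,w$ and scalars with $b^2+c^2<1$, define
\[
\Psi_{\omega,x,w}(b,c)=\E_g\,F_\omega\Big(bx+cw+\sqrt{1-b^2-c^2}\;g\Big),
\]
where $g$ is a standard Gaussian vector. This function is smooth and takes values in $[-1,1]$.

We have $\nabla_y\E_gF_\omega(y+\kappa g)=\E_g[gF_\omega(y+\kappa g)]/\kappa$. On the diagonal $b=c$, the terms of $\partial_b\Psi$ and $\partial_c\Psi$ that come from the square root are equal. It follows that
\begin{align*}
\E\big[\langle X-W,\sigma_tg_t\rangle\ \big|\ X=x,\,W=w,\,\omega_{t-1}=\omega,\,\lambda_t=\lambda\big]
&=\tfrac12(\partial_b-\partial_c)\Psi_{\omega,x,w}(\lambda,\lambda)\\
&=\tfrac12\,\frac{d}{d\lambda}\Psi_{\omega,x,w}(\lambda,\lambda)-\partial_c\Psi_{\omega,x,w}(\lambda,\lambda).
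\end{align*}
The variable $\lambda_t$ is independent of $(X,W,\omega_{t-1})$ and uniform on an interval of length $1/(4\sqrt s)$. Since $|\Psi|\le1$, the first term averages to at most $4\sqrt s$.

For the second term, fix $\omega$, $x$ and $\lambda$. Let $\tilde F(y)=F_\omega(\lambda x+\sqrt{1-\lambda^2}\,y)$, and let $\tilde F_j$ be its Hermite component of degree $j$, so that $\|\tilde F_j\|_2\le1$. With $\rho=c/\sqrt{1-\lambda^2}$,
\[
\Psi_{\omega,x,w}(\lambda,c)=\E_g\,\tilde F\big(\rho w+\sqrt{1-\rho^2}\,g\big)=\sum_{j\ge0}\rho^j\tilde F_j(w).
\]
Take $p=2s$. At $c=\lambda\le1/(4\sqrt s)$ we have $\rho\sqrt p\le\frac12$. By Lemma~\ref{lem:hyper}, as a function of a standard Gaussian $w$,
\[
\big\|\partial_c\Psi_{\omega,x,w}(\lambda,\lambda)\big\|_p\le\frac{1}{\sqrt{1-\lambda^2}}\sum_{j\ge1}j\rho^{j-1}p^{j/2}\le\frac{4\sqrt p}{\sqrt{15/16}}\le6\sqrt s .
\]
There are $2^s$ states. Bounding the maximum of the $p$th powers by their sum gives
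\[
\E_w\max_\omega\big|\partial_c\Psi_{\omega,x,w}(\lambda,\lambda)\big|\le2^{s/p}\cdot6\sqrt s\le9\sqrt s .
\]
The vector $W$ is standard Gaussian and independent of $(X,\lambda_t)$. So the second term contributes at most $9\sqrt s$, however $\omega_{t-1}$ depends on $X$ and $W$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
By induction, $\K(X)$ is finite. Let $\omega$ be the memory state at the start of the epoch. Since $W$ is an independent standard Gaussian and $(Y,Z)$ is an orthogonal transformation of $(X,W)$, the chain rule gives
\begin{equation}\label{eq:rotate}
\K(Y)+\K(Z\mid Y)=\K(Y,Z)=\K(X).
\end{equation}
The map $(y,z)\mapsto(y+z)/\sqrt2$ sends the standard Gaussian law to the standard Gaussian law. By data processing, the chain rule and convexity,
\begin{equation}\label{eq:process}
\K(X')\le\K(Y,Z')\le\K(Y)+\K(Z'\mid Y,\omega).
\end{equation}

Within the epoch, $u_t=\sqrt2\lambda_tY+\kappa_tg_t$. Thus $G$ is a function of $Y$, $\omega$ and fresh randomness, and it is conditionally independent of $Z$ given $(Y,\omega)$. Applying Lemma~\ref{lem:info} to the conditional laws and averaging,
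\begin{equation}\label{eq:epi}
\K(Z'\mid Y,\omega)\le\K(Z\mid Y,\omega)+\eta^2\K(G\mid Y,\omega)+\eta\sqrt{1-\eta^2}\;\E\langle Z,G\rangle .
\end{equation}
We bound the three terms in turn.

First, $\K(Z\mid Y,\omega)-\K(Z\mid Y)$ is the conditional mutual information of $Z$ and $\omega$ given $Y$. It is at most $s\ln2$.

Second, given everything before round $t$, the probability that $\sigma_tg_t$ lies in a set $A$ is at most $\Pr[g_t\in A]+\Pr[-g_t\in A]$, which is twice the Gaussian measure of $A$. Hence, given $(Y,\omega)$, the $T$ vectors $\sigma_tg_t$ have joint density at most $2^T$ with respect to the Gaussian law, and so does $G$. Therefore $\eta^2\K(G\mid Y,\omega)\le\eta^2T\ln2=s\ln2$.

Third, Lemma~\ref{lem:correlation} gives $\E\langle Z,G\rangle\le13\sqrt{sT/2}$. So the last term of~\eqref{eq:epi} is at most $13s/\sqrt2$.

Combining these bounds with \eqref{eq:rotate} and \eqref{eq:process} gives $\K(X')\le\K(X)+(2\ln2+13/\sqrt2)s\le\K(X)+11s$.
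\end{proof}

\section{Review of Standard Tools}\label{app:review}

\begin{lemma}[Adaptive composition; \citealp{dwork2014}]\label{lem:compose}
Under adaptive composition, both privacy parameters add. Moreover, for $0<\epsilon<1$ and $0<\delta\le1/e$, the adaptive composition of $b$ mechanisms that are each $\big(\epsilon/(2\sqrt{2b\ln(1/\delta)}),\delta'\big)$-private is $(\epsilon,b\delta'+\delta)$-private.
\end{lemma}

\begin{lemma}[Amplification by sampling; \citealp{balle2018}]\label{lem:amplify}
Running an $(\epsilon,\delta)$-private mechanism on $r$ points drawn without replacement from $n$ is $\big(\ln(1+\frac rn(e^\epsilon-1)),\frac rn\delta\big)$-private.
\end{lemma}

\begin{lemma}[Hypercontractivity; \citealp{janson1997}]\label{lem:hyper}
If $F$ is a polynomial of degree at most $j$ in a standard Gaussian vector and $p\ge2$, then $\|F\|_p\le(p-1)^{j/2}\|F\|_2$.
\end{lemma}

\begin{lemma}\label{lem:info}
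Let $U$ and $V$ be independent random vectors in $\R^d$ with $\K(U)$ and $\K(V)$ finite. Then $\K(U)\ge\frac12\|\E U\|^2$, and for $\eta\in[0,1]$,
\[
\K\big(\sqrt{1-\eta^2}\,U+\eta V\big)\le(1-\eta^2)\K(U)+\eta^2\K(V)+\eta\sqrt{1-\eta^2}\;\E\langle U,V\rangle .
\]
\end{lemma}

\begin{proof}
The variational formula for relative entropy gives $\K(U)\ge\E\langle y,U\rangle-\frac12\|y\|^2$ for every $y$, and we take $y=\E U$. For the second claim, write $\K(U)=\frac12\E\|U\|^2-\mathsf h(U)+\frac d2\ln2\pi$, where $\mathsf h$ is differential entropy. Expand the square and apply the entropy power inequality in the form $\mathsf h(\sqrt{1-\eta^2}\,U+\eta V)\ge(1-\eta^2)\mathsf h(U)+\eta^2\mathsf h(V)$~\citep{dembo1991}.
\end{proof}

\end{document}
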